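# A Note on the Cost of Discovering Recursive Laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

Plotkin (1971) proposed to find general laws by forming least generalizations of observations and keeping those which pass a test. Suppose that tests are answered infallibly and that every wrong conjecture meets a counterexample. Descendants of his method can then identify any function-free Horn theory, but at a cost exponential in the number of variables in a clause.

We prove that no method identifies these theories exactly at polynomial cost, if its conjectures are sets of clauses in the given vocabulary. There are theories of size polynomial in $k$, with only unary and binary predicates, for which the cost exceeds $2^k$. The method may use chance, unlimited computation, and conjectured clauses of any length. The counterexamples that defeat it have at most four individuals. No unproved complexity assumption is used.

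If conjectures are also charged for their variables, a similar bound holds with five fixed predicate symbols and only one unknown clause.

## INTRODUCTION

A theory of induction should say whether laws can be found with a reasonable amount of work. We study this question for sets of Horn clauses without function symbols.

Plotkin (1970, 1971) supplied the basic procedure: take the least generalization of two clauses, test it, and reduce it. He distinguished two solvable cases. In one, a proposed law is checked against each situation separately. In the other, laws are function-free but may be recursive, as in his ancestor example. His program was designed for the first case, and he confined background knowledge to ground literals for want of a good theory of anything richer.

Later work, following Shapiro (1981) and Angluin (1988), allowed the learner to ask questions. Generalizing and testing then works very well in two cases:

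(1) Propositional Horn theories, recursive or not, need only polynomially many questions (Angluin, Frazier and Pitt 1992, Frazier and Pitt 1993).

(2) So do non-recursive first-order definitions (Reddy and Tadepalli 1997, ten Cate, Dalmau and Kolaitis 2013).

Khardon (1999) treated all function-free Horn theories, and Arias and Khardon (2002) extended the method. For fixed arity, Khardon's bound is polynomial except for a factor $v^{O(v)}$, where $v$ is the number of variables in a clause. This left the question whether a polynomial method exists.

The lower bounds known to us do not answer it. They are polynomial (Arias and Khardon 2006a), or apply to particular algorithms or to one kind of question alone (Arias and Khardon 2006b). Konev, Lutz, Ozaki and Wolter (2018) ruled out polynomial learning for a description logic, but their laws have existential conclusions. For its fragment without such conclusions they gave a polynomial method.

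We answer the question in the negative, for exact identification by sets of clauses in the given vocabulary. The section on philosophy sets out the rules of the enquiry and states the results. The section on mathematics proves them. The section on computation draws the consequences for learning programs.

## PHILOSOPHY

Consider the laws

$$Father(x,y)\to Anc(x,y),$$
$$Father(x,y)\wedge Anc(y,z)\to Anc(x,z).$$

A proposed generalization may be true because one of these laws subsumes it. It may also be true because it follows from them in several steps. In the first case a successful test tells us something about the form of a law. In the second it may tell us nothing new. We shall construct theories in which nearly every successful test could have been foreseen.

### Experiment and criticism

A vocabulary is a finite set of predicate symbols, with no constants or function symbols. Clauses are universally quantified. A *Horn* clause has at most one positive literal, and a *definite* clause has exactly one. The atoms of the negative literals are the *premises*. Structures are finite and non-empty.

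The truth is a finite set of definite clauses $T=Th\cup Un$. The learner is told $Th$, and does not know $Un$. It may put three kinds of question to a truthful critic.

Q1 *An experiment.* Is the structure $I$ a model of $T$?

Q2 *A test.* Does $T$ entail the clause $C$?

Q3 *A conjecture.* Is $Th\cup H$ equivalent to $T$? Here $H$ is a finite set of clauses in the given vocabulary. If so, the learner has succeeded. If not, the critic returns a structure satisfying exactly one of $Th\cup H$ and $T$.

These are usually called membership, entailment and equivalence queries. The learner's clauses need not be Horn, and may contain equality.

### The cost of an enquiry

The *width* of a clause is its number of variables, or 1 if it has none.

An experiment costs the number of individuals in $I$. A test costs the width of $C$. A conjecture costs one more than the number of clauses in $H$. Thus a conjecture is charged by Plotkin's measure of complexity, however long its clauses are. Computation is free, and the learner may toss coins.

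*Theorem* 1

For every power of two $k\geq2$ there are a vocabulary of unary and binary symbols, a set $Th$, a probability distribution on sets $Un$, and a truthful critic, with the following properties.

(1) The vocabulary and every possible $T$ have size $k^{O(1)}$.

(2) For every learner, with probability $1-2^{-\Omega(k)}$, no conjecture made within total cost $2^k$ succeeds, and every counterexample returned within that cost has at most four individuals. When the conjecture is Horn, it has two.

In this theorem the vocabulary grows with $k$, and several clauses are unknown. We can remove both features if we charge more for conjectures.

*Theorem* 2

Let a conjecture cost one more than the sum of the widths of its clauses. There is a fixed vocabulary of five symbols, of arity at most three, for which the following holds.

For each $n\geq2$ there are a set $Th$, a distribution on sets $Un$ consisting of a single clause, and a truthful critic, such that $T$ has size $n^{O(1)}$ and every learner has probability at most $2^{-n^2}$ of succeeding within total cost $2^n$.

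In theorem 2 a counterexample may be as large as the width of a conjectured clause.

### A critic who follows a script

Both proofs use a *decoy*. This is a set $F\supseteq Th$ of definite clauses, exponentially large and independent of $Un$. The critic's script is to answer Q1 and Q2 as though $F$ were the truth.

An answer 'yes' to Q1 rests on a model of $F$, namely $I$. An answer 'no' to Q2 rests on a model of $F$ which falsifies $C$. Since $F$ is universal, we can choose this model with no more individuals than the width of $C$. Call these models the *exhibits*. All scripted answers to Q1 and Q2 are true provided that

S1 $T$ entails $F$, and

S2 every exhibit is a model of $T$.

We shall also write a script for Q3. The critic follows the script whenever its answer is true, and otherwise gives any true answer.

The general plan is that of Angluin (1990) and Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins (1996). One seeks a decoy which agrees with most possible truths on each question, but which no short conjecture expresses. The work lies in constructing it.

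## MATHEMATICS: DECOYS, SURVIVORS AND SMALL COUNTEREXAMPLES

### Words, attributes and descriptions

Put

$$d=32k^2,\qquad \ell=8dk,\qquad q=d\ell^4,\qquad m=d\log_2q+k.$$

Then $q$ is a power of two. Let $\mathbb F$ be the field with $q$ elements, and divide it into $16k$ *blocks* of equal size.

A *word* is a member $w$ of $\mathbb F^d$. For $1\leq i\leq d$ and each *point* $a\in\mathbb F$ there is an *attribute* of *level* $i$,

$$X_{i,a}(w)=w_1a^{i-1}+\dots+w_{i-1}a+w_i.$$

It depends only on the first $i$ letters, so we also apply it to any string of length at least $i$. With $X_{0,a}$ read as zero,

$$X_{i+1,0}(w)=w_{i+1},\qquad X_{i+1,a}=aX_{i,a}+X_{i+1,0}.\tag{1}$$

We write $Y_a$ for $X_{d,a}$. We need two familiar facts about polynomials, on which the codes of Reed and Solomon (1960) rest.

P1 Two different strings of length $i$ give $X_{i,a}$ the same value for fewer than $d$ points $a$.

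P2 If values of $Y_a$ are prescribed at $j\leq d$ different points, exactly $q^{d-j}$ words take them.

An *equation* is an expression $X=r$, where $X$ is an attribute and $r\in\mathbb F$. Its *weight* is $1/(4q)$ if $X$ has level $d$, and $1/(4dq)$ otherwise. The equations true of any one word have total weight less than $1/2$.

A *description* is a set of at most seven equations which are all true of some one word. The empty set is a description, and so is any single equation. There are at most $(dq^2+1)^7$ descriptions.

### The known clauses, the unknown clauses and the decoy

The vocabulary contains a unary symbol $U$, a unary symbol $Out_\pi$ for each description $\pi$, and a binary symbol $Part_{a,r}$ for each $a,r\in\mathbb F$.

It helps to think of an individual as a set of words. Then $Out_\pi(z)$ says that no word in $z$ satisfies $\pi$, and $Part_{a,r}(z,y)$ says that $y$ is the part of $z$ on which $Y_a=r$. The learner's structures need not have any such meaning.

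$Th$ consists of all clauses of the following forms.

A1 $Out_\pi(z)\to Out_\rho(z)$, where $\pi\subseteq\rho$.

A2 $\bigwedge_r Out_{\pi\cup\{X=r\}}(z)\to Out_\pi(z)$, where $|\pi|\leq6$ and $r$ ranges over the values which make $\pi\cup\{X=r\}$ a description.

A3 $Out_\emptyset(z)\to U(z)$.

A4 $Part_{a,r}(z,y)\wedge Out_\pi(z)\to Out_\pi(y)$.

A5 $Part_{a,r}(z,y)\to Out_{Y_a=s}(y)$, where $s\neq r$.

A6 $\bigwedge_{s\neq r}Out_{Y_a=s}(y)\to Part_{a,r}(y,y)$.

A7 $Out_{Y_a=r}(y)\wedge Out_\emptyset(o)\to Part_{a,r}(y,o)$.

A8 For each point $a$ and block $B$,

$$\bigwedge_{r\in B}Out_{Y_a=r}(z)\ \wedge\ \bigwedge_{r\in\mathbb F}\big(Part_{a,r}(z,y_r)\wedge U(y_r)\big)\ \to\ U(z).$$

For a set $\tau$ of equations, let $C_\tau$ be the clause

$$\bigwedge_{e\in\tau}Out_e(z)\ \wedge\ Out_\emptyset(o)\ \wedge\bigwedge_{a,r\in\mathbb F}Part_{a,r}(z,y_{a,r})\ \to\ U(z).$$

Choose $\tau$ at random, including each equation independently with probability equal to its weight. The set $Un$ consists of $m$ clauses $C_\tau$, chosen independently. Part (1) of theorem 1 is now clear.

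For each word $w$, let $D_w$ be the clause

$$\bigwedge_{e\text{ false of }w}Out_e(y)\ \wedge\ Out_\emptyset(o)\ \to\ U(y),$$

where $e$ ranges over equations. The decoy is $F=Th\cup\{D_w\mid w\in\mathbb F^d\}$.

*Lemma* 1

With probability at least $1-2^{-k}$, $T$ entails $F$.

*Proof.* Suppose that $\tau$ contains no equation true of $w$. In a model of $Th\cup\{C_\tau\}$, let $y$ and $o$ satisfy the premises of $D_w$. By A6 we have $Part_{a,r}(y,y)$ when $r=Y_a(w)$. By A7 we have $Part_{a,r}(y,o)$ for all other $r$. So the premises of $C_\tau$ hold with $z=y$, and $U(y)$ follows. Thus $Th\cup\{C_\tau\}$ entails $D_w$.

For a given $w$, a random $\tau$ has this property with probability at least $1/2$. The probability that all $m$ choices fail for some word is at most $q^d2^{-m}=2^{-k}$. ∎

### Few survivors come from few words

*Definition.* Let $z$ be an individual in a model of $Th$. A description $\pi$ *survives* at $z$ if $Out_\pi(z)$ is false. The *weight of* $z$ is the total weight of the equations surviving at $z$.

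By A1, subsets of a surviving description survive. By A2, a surviving description with at most six equations can be extended, by at most one equation, to a surviving description which gives a value to any chosen attribute.

These are the usual conditions of local consistency (Kolaitis and Vardi 1995). In general they say little about whole words. We show that they say a great deal when the weight is small. As in Goldreich and Levin (1989), we lengthen a list of candidates one letter at a time and prune it after each step.

*Lemma* 2

Suppose that $\emptyset$ survives at $z$ and that $z$ has weight at most $k$. Then there are a set $P$ of words and a point $a$ such that

(1) every surviving description with at most three equations is true of a member of $P$;

(2) $Y_a$ is one-to-one on $P$;

(3) at most $8k$ equations $Y_a=r$ survive.

*Proof.* Call a point $a$ *narrow* at level $i<d$ if at most $\ell$ equations $X_{i,a}=r$ survive. Call it narrow at level $d$ if at most $8k$ do. At most $4dqk$ equations survive at each level below $d$, and at most $4qk$ at level $d$. So at every level more than half the points are narrow.

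We construct sets $P_i\subseteq\mathbb F^i$, with $|P_i|\leq\ell$, which have this property:

(∗) Every surviving description with at most three equations, all of level at most $i$, is true of a member of $P_i$.

Let $P_0$ consist of the empty string. Suppose that $P_i$ has been found, with $i<d$.

*Lengthening.* Take a point $b$ narrow at level $i+1$. Let $P'$ consist of the strings $uc$, with $u\in P_i$ and $c\in\mathbb F$, whose value of $X_{i+1,b}$ gives a surviving equation. By (1), $u$ and this value determine $c$. Hence $|P'|\leq\ell^2$.

We claim that every surviving $\pi$ with at most two equations, of level at most $i+1$, is true of a member of $P'$. Extend $\pi$ to a surviving $\pi'$ which also gives values to $X_{i+1,0}$, $X_{i+1,b}$ and $X_{i,b}$, and to $X_{i,a}$ for each $X_{i+1,a}$ occurring in $\pi$. If $i=0$, omit the attributes of level $i$. No more than seven equations are needed, and at most three of them have level at most $i$.

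By (∗), the equations of level at most $i$ are true of some $u\in P_i$. Let $c$ be the value given to $X_{i+1,0}$. Since $\pi'$ is true of some word, its values obey (1). Therefore all of $\pi'$ is true of $uc$. Its equation for $X_{i+1,b}$ survives, so $uc\in P'$. This proves the claim.

*Pruning.* By P1, the attribute $X_{i+1,a}$ fails to be one-to-one on $P'$ for fewer than $d\ell^4/2=q/2$ points $a$. Choose a point $a$, narrow at level $i+1$, for which it is one-to-one. Let $P_{i+1}$ consist of the members of $P'$ whose value of $X_{i+1,a}$ gives a surviving equation. Then $|P_{i+1}|\leq\ell$.

To check (∗), take a surviving $\pi$ with at most three equations, of level at most $i+1$. Extend it to a surviving description containing an equation $X_{i+1,a}=r$. By the claim, this equation is true of some $u\in P'$. This $u$ is unique and lies in $P_{i+1}$. Each equation of $\pi$, together with $X_{i+1,a}=r$, is true of some member of $P'$, which must be $u$. So $\pi$ is true of $u$.

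Finally take $P=P_d$, and take for $a$ the point used in the last pruning. ∎

### Experiments reveal almost nothing

*Lemma* 3

Let $I$ be a model of $F$ containing an individual $o$ with $Out_\emptyset(o)$. Suppose that $z$ has weight at most $k$, and that for all $a,r$ there is a $y$ with $Part_{a,r}(z,y)$. Then $U(z)$ holds.

*Proof.* If $\emptyset$ does not survive at $z$, apply A3. Otherwise take $P$ and $a$ from lemma 2. For each $r$ choose $y_r$ with $Part_{a,r}(z,y_r)$. We show that $U(y_r)$ holds.

By A3 we may assume that $\emptyset$ survives at $y_r$. By A5, the only equation for $Y_a$ which can survive at $y_r$ is $Y_a=r$, and so it does survive. By A4, whatever survives at $y_r$ survives at $z$. Hence there is a word $w\in P$ with $Y_a(w)=r$, and it is unique.

Let $e$ be any equation surviving at $y_r$. Extending it by a value for $Y_a$ shows that $\{e,\,Y_a=r\}$ survives at $y_r$, and hence at $z$. It is therefore true of a member of $P$, which must be $w$. So $Out_e(y_r)$ holds for every $e$ false of $w$, and $D_w$ gives $U(y_r)$.

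There are $16k$ blocks, and at most $8k$ equations for $Y_a$ survive at $z$. So some block $B$ has $Out_{Y_a=r}(z)$ for all $r\in B$. Now A8 gives $U(z)$. ∎

*Lemma* 4

Let $I$ be a fixed model of $F$ in which $U$ is false of $n$ individuals. The probability that $I$ is not a model of $T$ is at most $nme^{-k}$.

*Proof.* Suppose that $C_\tau$ is false in $I$ under an assignment which gives its conclusion the argument $z$. Then $U(z)$ is false, and by lemma 3 the weight of $z$ exceeds $k$. Moreover $\tau$ contains no equation surviving at $z$.

For a fixed individual of weight greater than $k$, this last event has probability

$$\prod_{\epsilon\text{ surviving}}\big(1-\mathrm{weight}(\epsilon)\big)\leq e^{-k}.$$

Sum over the $n$ individuals and the $m$ clauses. ∎

### Models with two individuals

For a non-empty set $S$ of words, define a structure $I_S$ on $\{0,1\}$ as follows.

(1) Every unary predicate holds of 0.

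(2) $U(1)$ is false, and $Out_\pi(1)$ holds iff $\pi$ is true of no member of $S$.

(3) $Part_{a,r}$ is the graph of a function. It sends 1 to 1 if $Y_a$ has the constant value $r$ on $S$, and otherwise sends 1 to 0. It always sends 0 to 0.

Write $I_w$ for $I_{\{w\}}$. Let $I_w^+$ be the result of making $U(1)$ true in $I_w$.

*Definition.* $S$ is *balanced* if each $Y_a$ either is constant on $S$ or takes a value in every block.

*Lemma* 5

If $S$ is balanced, $I_S$ is a model of $Th$. If also $|S|\geq2$, it is a model of $F$. The structure $I_w$ satisfies $Th$ and falsifies $D_w$. The structure $I_w^+$ is a model of every possible $T$.

*Proof.* A1, A2 and A3 follow at once from the definition.

In A4 and A5 only the case $y=1$ matters. Then $z=1$ and $Y_a$ is constantly $r$ on $S$, so the conclusions hold.

A6 is trivial for $y=0$. For $y=1$ its premises say that $Y_a$ is constantly $r$.

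In A7 we must have $o=0$. If $y=1$, then $Y_a$ does not take the value $r$, so $Part_{a,r}(1,0)$ holds. If $y=0$, the conclusion holds in any case.

In A8 only $z=1$ matters. The first premises say that $Y_a$ misses a block. By balance it is constant, with value $r$ say. Then $y_r=1$, and the premise $U(y_r)$ fails.

The premises of $D_w$ hold at $y=1$, $o=0$ exactly when $S=\{w\}$. This gives the assertions about $F$ and $I_w$.

Finally, making $U(1)$ true cannot affect clauses which do not mention $U$. All the other clauses of $T$ have $U$ as their conclusion. ∎

The next lemma uses a density increment, in the manner of Göös, Lovett, Meka, Watson and Zuckerman (2016).

*Lemma* 6

Every set of at least $2^{-k}q^d$ words has a balanced subset with at least two members.

*Proof.* While some $Y_a$ is non-constant on the current set and misses a block, restrict the set to a most frequent value of $Y_a$. No point is used twice.

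At each step there are at most $q(1-1/(16k))$ values to choose from. So after $j$ steps the set has at least

$$2^{-k}q^{d-j}e^{j/(16k)}$$

members. For $j\leq d$ it has at most $q^{d-j}$ members, by P2.

If the process reached $j=16k^2=d/2$, we should have $e^k\leq2^k$. Hence it stops earlier, with a balanced set of size at least $2^{-k}q^{d/2}\geq2$. ∎

### Every short conjecture has a small counterexample

*Lemma* 7

Let $H$ have at most $2^k$ clauses. Then one of the following holds.

(1) Some $I_w$ is a model of $H$.

(2) There are a balanced set $S$ with $|S|\geq2$, and a word $w$, such that the direct product $I_S\times I_w^+$ falsifies $H$. If $H$ is Horn, one of the two factors already falsifies it.

*Proof.* Suppose that (1) fails. Then some clause $E$ of $H$ is false in $I_w$ for at least $2^{-k}q^d$ words $w$. By lemma 6, choose among these a balanced set $S$ with $|S|\geq2$.

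For each $w\in S$, let $h_w$ be an assignment falsifying $E$ in $I_w$. For each variable $x$ of $E$ put

$$h(x)=\min_{w\in S}h_w(x).$$

We check that $h$ satisfies every premise of $E$ in $I_S$.

(a) For a premise $U(x)$, every $h_w(x)$ is 0, so $h(x)=0$.

(b) For a premise $Out_\pi(x)$ with $h(x)=1$, every $h_w(x)$ is 1. So $\pi$ is true of no $w\in S$.

(c) For a premise $Part_{a,r}(x,y)$, we have $h_w(y)=1$ iff $h_w(x)=1$ and $Y_a(w)=r$. Hence $h(y)=1$ iff $h(x)=1$ and $Y_a$ is constantly $r$ on $S$, as required.

(d) For a premise $x=y$, we have $h(x)=h(y)$.

If $U(x)$ is a positive literal of $E$, every $h_w(x)$ is 1. So this literal is false in $I_S$ under $h$.

Now fix any $w\in S$. In $I_w^+$ the assignment $h_w$ still satisfies every premise, and still falsifies every positive literal whose predicate is not $U$.

It follows that $x\mapsto(h(x),h_w(x))$ falsifies $E$ in the product. If $E$ has at most one positive literal, one factor suffices. ∎

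### Proof of theorem 1

We complete the script. For a conjecture $H$ with at most $2^k$ clauses, the critic returns a structure supplied by lemma 7, chosen by a fixed rule.

In case (1) it returns $I_w$. This satisfies $Th\cup H$ and falsifies $D_w$, so the answer is true if S1 holds.

In case (2) it returns the product, or a suitable factor if $H$ is Horn, and we count $I_S$ as an exhibit. Definite clauses are preserved by direct products, and $I_w^+$ is always a model of $T$. So the answer is true if S2 holds.

Fix the learner's coin tosses, and run it against the script until a further question would take its cost above $2^k$. This run does not depend on $Un$, and contains no success. Its exhibits are models of $F$, and together they have at most $2^k$ individuals of which $U$ is false.

By lemmas 1 and 4, the probability that S1 or S2 fails is at most

$$2^{-k}+m(2/e)^k.$$

This is $2^{-\Omega(k)}$, since $m=O(k^2\log k)$. When S1 and S2 hold, the real enquiry coincides with the scripted one up to cost $2^k$. Averaging over the coin tosses completes the proof. ∎

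### One unknown clause in a fixed vocabulary

We turn to theorem 2, and use the letters $Th$, $F$, $D_w$ and $I_w$ afresh. The symbols are $And$ and $In$, which are ternary, $Neg$ and $Next$, which are binary, and $U$, which is unary.

Identify strings of $n$ bits both with integers below $2^n$ and with elements of the field of order $2^n$. Put $t=4n+3$ and $M=nt^2$. A *secret* $\sigma$ is a polynomial over this field of degree less than $t$. There are $2^{nt}$ secrets.

Any set of fewer than $t$ strings has distinct residues modulo some $c\leq M$. Otherwise $\mathrm{lcm}(1,\dots,M)$ would divide the product of their differences. That product is below $2^{M/2}$, whereas the least common multiple is at least $2^M$ for $M\geq7$ (Nair 1982).

We use three Boolean circuits of size $n^{O(1)}$.

(1) $Val(\sigma,x)$ computes $\sigma(x)$.

(2) $Test(c,j,x)$ decides whether $c>0$ and $x\equiv j \pmod c$.

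(3) $Solve(\sigma,\sigma',c,j)$ outputs a flag and a string $b$. The flag is 1 iff $\sigma\neq\sigma'$ and at most one root $x$ of $\sigma-\sigma'$ passes $Test(c,j,x)$. If there is exactly one such root, $b$ is that root.

The third exists because roots over fields of characteristic two can be found in deterministic polynomial time (Berlekamp 1970).

By a standard device, a circuit is written as a conjunction of $And$ and $Neg$ atoms, one for each gate, with fresh variables for its internal wires. Outputs follow a semicolon. We arrange that every input occurs in a gate and that the outputs come from distinct gates.

The variables $o$ and $e$ will represent 0 and 1. Whenever a fixed number or string occurs in a clause, its bits are written with these variables. We use three abbreviations.

- $Frame$ consists of the six atoms giving the truth tables of $And$ and $Neg$ on $o,e$, together with $Next(p_i,p_{i+1})$ for $1\leq i<n$.
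- $Read$ is $Frame\wedge\bigwedge_i In(z,p_i,x_i)$.
- $Piece(c,j,y)$ is $Test(c,j,x;\beta)\wedge And(z,\beta,y)$, with $\beta$ fresh.

$Th$ consists of the following clauses.

B1 $Frame\wedge And(z,\beta,y)\to And(y,o,o)$, and the same with conclusion $And(y,e,y)$.

B2 For each $i\leq n$, where $s,s',r,c,j,b$ are tuples of variables,

$$Read\wedge Val(s,x;r)\wedge Val(s',x;r)\wedge Piece(c,j,y)\wedge Solve(s,s',c,j;e,b)\to In(y,p_i,b_i).$$

B3 For each fixed $c$ with $1\leq c\leq M$,

$$Read\wedge\bigwedge_{0\leq j<c}\big(Piece(c,j,y_j)\wedge U(y_j)\big)\to U(z).$$

For a uniformly chosen secret $\sigma$, the unknown clause $C_\sigma$ is

$$Read\wedge Val(\sigma,x;r)\wedge\bigwedge_{0\leq j<c\leq M}Piece(c,j,y_{c,j})\to U(z).$$

The decoy $F$ is $Th$ together with a clause $D_w$ for each string $w$ of $n$ bits:

$$Frame\wedge\bigwedge_i In(y,p_i,w_i)\wedge And(y,o,o)\wedge And(y,e,y)\to U(y).$$

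Every $C_\sigma$ subsumes every $D_w$. To see this, send $z$ to $y$, send $x$ to $w$, and send each circuit wire to its resulting value $o$ or $e$. Send $y_{c,j}$ to $y$ if its test succeeds, and to $o$ otherwise. So S1 always holds.

*Lemma* 8

A model $I$ of $F$ falsifies $C_\sigma$ for at most $|I|^{3n+3}$ secrets $\sigma$.

*Proof.* Otherwise two different secrets $\sigma,\sigma'$ have falsifying assignments which agree on the $3n+3$ variables $o,e,z,p,x,r$. Choose $c\leq M$ so that the roots of $\sigma-\sigma'$ have distinct residues modulo $c$.

Fix $j<c$, and let $y$ be the value of $y_{c,j}$ in the first assignment. The premises of B2 can be satisfied with $s=\sigma$ and $s'=\sigma'$. The two assignments supply the two copies of $Val$, and the first supplies $Piece(c,j,y)$. The truth tables in $Frame$ supply a run of $Solve$, whose flag is 1.

Hence $In(y,p_i,b_i)$ holds for all $i$, for a string $b$ written with $o$ and $e$. By B1 and $D_b$ we obtain $U(y)$. This holds for each $j<c$, so B3 gives $U(z)$, a contradiction. ∎

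For a string $w$, let $I_w$ have as individuals the bits 0 and 1 and $n$ further *places*. Interpret $And$ and $Neg$ by their truth tables, and $Next$ as succession of places. Let $U$ hold of 0 alone. For the $i$th place $p$, let $In$ hold of just $(1,p,w_i)$, $(0,p,0)$ and $(0,p,1)$.

*Lemma* 9

$I_w$ falsifies $D_w$ and satisfies every other clause of $F$. A clause of width $v$ which is entailed by $F$ is false in at most $v$ of the $I_w$.

*Proof.* In $I_w$, $Frame$ forces $o=0$ and $e=1$, and makes $p_i$ the $i$th place. All circuits compute correctly.

B1 is immediate. The conclusion of B2 holds if $y=0$. If $y=1$, then $z=1$ and $x=w$. So $w$ is a root of $s-s'$ which passes the test, and $b=w$.

In B3, if $z=1$ then some $y_j$ is 1, and a premise fails. The premises of $D_{w'}$ hold at $y=1$ exactly when $w'=w$. This proves the first assertion.

Now let $F$ entail a clause $E$ of width $v$. By identifying variables, we may assume that no premise is an equality. We may also assume that $E$ has no positive literal $x=x$, since it would then be true everywhere.

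Regard the premises as a structure on the variables of $E$. Close this structure under $F$, adding one atom at a time. The result is a model of $F$, so it contains the atom of a positive literal of $E$.

Each use of a clause $D_w$ adds a new $U$ atom, so at most $v$ of these clauses are used. They and $Th$ entail $E$. By the first assertion, $I_w$ satisfies $E$ for every other $w$. ∎

*Proof of theorem* 2. Consider a conjecture $H$ whose widths sum to less than $2^n$.

If $F$ entails $H$, lemma 9 gives an $I_w$ which satisfies $Th\cup H$. It falsifies $T$, and the script returns it.

Otherwise some clause of $H$ is false in a model of $F$ with no more individuals than its width. The script returns this model, and we count it as an exhibit.

Fix the learner's coins and follow the scripted run up to cost $2^n$. Its exhibits have at most $2^n$ individuals altogether. By lemma 8, S2 fails for at most $(2^n)^{3n+3}$ of the $2^{n(4n+3)}$ secrets. For all other secrets the script is true, and the learner has not succeeded. Averaging over the coins gives the bound $2^{-n^2}$. ∎

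## COMPUTATION

### Polynomial learning

A learning program is usually allowed time polynomial in the sizes of the vocabulary, the target, and the largest counterexample received so far. The last allowance is the reason for seeking small counterexamples in theorem 1.

*Corollary*

No learner which conjectures sets of clauses in the given vocabulary identifies all function-free definite theories, with probability at least $1/2$, while keeping its total cost within such a polynomial at every stage. This holds for vocabularies of arity at most two. For Horn conjectures it also holds when counterexamples are clauses entailed by just one side.

*Proof.* A structure with four individuals has size $k^{O(1)}$. So, in the event described by theorem 1, and for large $k$, the learner's cost never reaches $2^k$ and it never succeeds.

For the last assertion, alter the script. In case (1) of lemma 7, return $D_w$. It follows from $T$ but not from $Th\cup H$. In case (2), take the falsified clause and identify variables which have the same value in the two-element counterexample. The result has at most two variables, and follows from $H$ but not from $T$. ∎

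Every scripted structure returned is a model of $Th$. So the argument also applies when the learner is not told $Th$, and $H$ alone is compared with $T$.

### What happens to least generalization

In the construction for theorem 1, each counterexample $I_w$ can be read as an observation. The fact to be explained is $U(1)$, and the evidence is the set of atoms true in $I_w$.

Give the individuals of different observations different names. The least generalization of $j$ observations then has the product of their structures as its premises. In this product the individual $(1,\dots,1)$ has all its parts, and has weight less than $j/2$.

By lemma 3, when $j\leq2k$ this generalization already follows from $F$. It therefore passes its test for almost every choice of $Un$. A program can verify that it has generalized correctly and be no nearer the unknown laws.

The difficulty does not come from testing subsumption. The premises of every clause in theorem 1 form stars, so a structure can be checked against $T$ in polynomial time. Nor is $T$ hard to write down. What the learner lacks is a short clausal expression for the part of the truth that it already knows.

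## CONCLUSIONS

Generalizing and testing identifies propositional Horn laws, and non-recursive first-order definitions, at polynomial cost. We have shown that no method whose conjectures are sets of clauses in the given vocabulary does so for recursive first-order laws. In both constructions the unknown clauses are not themselves recursive; the recursion is supplied by the known theory $Th$. Plotkin's caution about non-ground background knowledge thus has a precise counterpart in the cost of discovery.

The results have limits. They concern exact identification, and say nothing against approximate learning or against conjectures which introduce new predicates. Nor have we found the true exponent. The clauses of theorem 1 have at most $v=q^2+2=O(k^{28})$ variables, so our lower bound is $2^{\Omega(v^{1/28})}$, against Khardon's $v^{O(v)}$.

## REFERENCES

Angluin, D. (1988) Queries and concept learning. *Machine Learning*, **2**, 319–42.

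Angluin, D. (1990) Negative results for equivalence queries. *Machine Learning*, **5**, 121–50.

Angluin, D., Frazier, M. & Pitt, L. (1992) Learning conjunctions of Horn clauses. *Machine Learning*, **9**, 147–64.

Arias, M. & Khardon, R. (2002) Learning closed Horn expressions. *Information and Computation*, **178**, 214–40.

Arias, M. & Khardon, R. (2006a) Complexity parameters for first order classes. *Machine Learning*, **64**, 121–44.

Arias, M. & Khardon, R. (2006b) The subsumption lattice and query learning. *J. Comput. System Sci.*, **72**, 72–94.

Berlekamp, E.R. (1970) Factoring polynomials over large finite fields. *Math. Comp.*, **24**, 713–35.

ten Cate, B., Dalmau, V. & Kolaitis, P.G. (2013) Learning schema mappings. *ACM Trans. Database Systems*, **38**(4), article 28.

Frazier, M. & Pitt, L. (1993) Learning from entailment: an application to propositional Horn sentences. *Proc. 10th Intern. Conf. on Machine Learning*, pp. 120–7.

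Goldreich, O. & Levin, L.A. (1989) A hard-core predicate for all one-way functions. *Proc. 21st ACM Symp. on Theory of Computing*, pp. 25–32.

Göös, M., Lovett, S., Meka, R., Watson, T. & Zuckerman, D. (2016) Rectangles are nonnegative juntas. *SIAM J. Comput.*, **45**, 1835–69.

Hellerstein, L., Pillaipakkamnatt, K., Raghavan, V. & Wilkins, D. (1996) How many queries are needed to learn? *J. Ass. comput. Mach.*, **43**, 840–62.

Khardon, R. (1999) Learning function-free Horn expressions. *Machine Learning*, **37**, 241–75.

Kolaitis, P.G. & Vardi, M.Y. (1995) On the expressive power of Datalog: tools and a case study. *J. Comput. System Sci.*, **51**, 110–34.

Konev, B., Lutz, C., Ozaki, A. & Wolter, F. (2018) Exact learning of lightweight description logic ontologies. *J. Machine Learning Research*, **18**(201), 1–63.

Nair, M. (1982) On Chebyshev-type inequalities for primes. *Amer. Math. Month.*, **89**, 126–9.

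Plotkin, G.D. (1970) A note on inductive generalization. *Machine Intelligence 5*, pp. 153–63 (eds Meltzer, B. & Michie, D.). Edinburgh: Edinburgh University Press.

Plotkin, G.D. (1971) A further note on inductive generalization. *Machine Intelligence 6*, pp. 101–24 (eds Meltzer, B. & Michie, D.). Edinburgh: Edinburgh University Press.

Reddy, C. & Tadepalli, P. (1997) Learning Horn definitions with equivalence and membership queries. *Proc. 7th Intern. Workshop on Inductive Logic Programming*, pp. 243–55. Berlin: Springer-Verlag.

Reed, I.S. & Solomon, G. (1960) Polynomial codes over certain finite fields. *J. Soc. Indust. Appl. Math.*, **8**, 300–4.

Shapiro, E.Y. (1981) Inductive inference of theories from facts. *Research Report 192.* Department of Computer Science, Yale University.
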